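\documentclass[11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vct}[1]{\mathbf{#1}}
\newcommand{\Wten}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{An SSM Supplies Its Own Heads\\
\large A Short Proof of the Head-Count Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear state space model (SSM) can be rewritten exactly as multi-head linear attention. Ghodsi's
\textbf{Head-Count Theorem} identifies the least number of heads as the dimension $k$ of the span of the lag
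operators. We give a short proof by \textbf{channel selection}. Each pair of input and output coordinates of
the SSM already defines a causal attention matrix. These matrices span a space of dimension $k$, and any $k$
independent ones serve as the heads. The same argument proves the \textbf{fixed-dimensional form} of the
theorem for invertible transitions, previously derived from the Jordan decomposition. Here it takes one line of
real matrix algebra and gives head dimension $m$, the state dimension, in place of $O(mJ^2)$, where $J$ is the
size of the largest Jordan block.
\end{abstract}

\section{Introduction: Selecting Heads from the Dynamics}

An SSM applies a matrix $\Wten(i-j)$ to token $j$ when it forms output $i$. An attention head has only one
value matrix, which it rescales for each pair of positions. How many heads does it take to reproduce the SSM?
Ghodsi \citep[Theorem~4.4]{ghodsi} proved that, for positional linear attention, the answer is
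$k=\dim\spn\{\Wten(\tau):\tau\ge0\}$, and that head dimension at most $n$ suffices on sequences of length $n$.
Appendix~A of that paper makes the head dimension independent of $n$ when the transition matrix is invertible
and a causal mask is used.

The original construction begins with the values. It expands the lag operators in a basis, assembles the
coefficients into attention matrices, and factors those matrices into features. For the fixed-dimensional
form, it then recovers the dynamics of the coefficients from a Jordan decomposition.

We begin with the attention matrices, and we take them unchanged from the SSM. Call the $n\times n$ matrix that
carries one input coordinate to one output coordinate a \textbf{channel}. A list of attention matrices can
reproduce the SSM exactly when its span contains every channel. This observation gives both directions of the
theorem. Moreover, a selected channel is already causal, depends only on the lag, and comes with a formula
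$\vct{c}^\top\bar A^{i-j}\vct{b}$ from which its features can be read.

\section{Related Work: Head Counts and Matrix Factorizations}

\textbf{Head Counts.}
The theorem and its fixed-dimensional form are due to Ghodsi \citep{ghodsi}, whose proof is the only earlier
one we know for the full statement. For convolutions, Cordonnier et al.\ \citep{cordonnier} use one head per
offset. Li et al.\ \citep[Theorem~5]{li} bound the number of heads from below by the rank of a reshaped
convolution kernel. Our necessity argument is the same kind of dimension count.

\textbf{Sums of Kronecker Products.}
With positional weights, a multi-head layer is a sum of Kronecker products. Van Loan and Pitsianis
\citep{vanloan} reduce such decompositions to ordinary matrix factorizations by rearranging entries, and the
table in our proof is their rearrangement. For structured matrices and the structure inherited by their factors,
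see \citep{batselier,kilmer,fuller}. Expressing all columns of a matrix through a maximal independent set of
its own columns is the elementary $CR$ factorization, as presented by Strang and Moler \citep{strang}.

\textbf{Recurrences as Attention.}
The link between recurrences and linear attention is developed in \citep{katharopoulos,dao}, and Ali et al.\
\citep{ali} interpret each channel of a Mamba layer as an attention matrix. Splitting a product of invertible
transitions between query and key is also known. It appears for diagonalized or diagonal transitions in
\citep{sun,hu}, eigenvalue by eigenvalue in \citep[Appendix~A]{ghodsi}, and as a moving change of state
coordinates in \citep{rochau}. Our contribution is to combine this splitting with column selection. It then
applies directly to a minimum set of heads, with no spectral decomposition.

\section{The Framework}

Both models map $\vct{x}_1,\dots,\vct{x}_n\in\R^d$ to $n$ outputs in $\R^p$.

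\begin{definition}[Linear SSM]
Given $\bar A\in\R^{m\times m}$, $\bar B\in\R^{m\times d}$ and $C\in\R^{p\times m}$, put
$\Wten(\tau)=C\bar A^\tau\bar B$ for $\tau\ge0$ and $\Wten(\tau)=0$ for $\tau<0$. The SSM computes
\[
\vct{y}_i=\sum_{j=1}^n\Wten(i-j)\,\vct{x}_j .
\]
Its \emph{interaction rank} is $k=\dim S$, where $S=\spn\{\Wten(\tau):\tau\ge0\}$.
\end{definition}

The case $k=0$ is the zero map, which zero value matrices represent in any head dimension. We therefore assume
$k\ge1$ and write $\delta$ for the first lag with $\Wten(\delta)\ne0$.

\begin{definition}[Multi-Head Linear Attention]
A model with $H$ heads has value matrices $V^{(h)}\in\R^{p\times d}$ and lower-triangular attention matrices
$\alpha^{(h)}\in\R^{n\times n}$, and computes
\[
\hat{\vct{y}}_i=\sum_{j=1}^n\sum_{h=1}^H\alpha^{(h)}_{ij}V^{(h)}\vct{x}_j .
\]
It has \emph{head dimension} $r$ if there are features $\phi^{(h)},\psi^{(h)}:\{1,\dots,n\}\to\R^r$ with
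\[
\alpha^{(h)}_{ij}=\langle\phi^{(h)}(i),\psi^{(h)}(j)\rangle .
\]
In an \emph{unmasked} model this identity must hold for all $i,j$, so the features themselves produce the zeros
above the diagonal. In a \emph{masked} model it is required only for $i\ge j$. The model is \emph{exact} if
$\hat{\vct{y}}_i=\vct{y}_i$ for all $i$ and all inputs.
\end{definition}

Every unmasked model is also a masked one. The construction in \citep[Theorem~4.4]{ghodsi} is unmasked, and
the one in \citep[Appendix~A]{ghodsi} is masked.

\section{Theoretical Analysis: Channels as Heads}

\subsection{The Head Count}

Let $\vct{c}_u^\top$ be row $u$ of $C$, and let $\vct{b}_v$ be column $v$ of $\bar B$.

\begin{definition}[Channel]
For $1\le u\le p$ and $1\le v\le d$, the \emph{channel} $T^{uv}\in\R^{n\times n}$ is given by
\begin{equation}\label{eq:channel}
T^{uv}_{ij}=\Wten(i-j)_{uv}=
\begin{cases}
\vct{c}_u^\top\bar A^{\,i-j}\vct{b}_v, & i\ge j,\\
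0, & i<j.
\end{cases}
\end{equation}
\end{definition}

\begin{theorem}[Head Count]\label{thm:main}
\leavevmode\\
Suppose that $\Wten(0),\dots,\Wten(n-1)$ span $S$.

\smallskip
\noindent\textbf{(Necessity).} Every exact model, masked or unmasked, has $H\ge k$.

\noindent\textbf{(Sufficiency).} For every $H\ge k$ there is an exact unmasked model with head dimension
$r=n-\delta\le n$, whose weights $\alpha^{(h)}_{ij}$ depend only on $h$ and $i-j$.

\noindent\textbf{(Fixed dimension).} If $\bar A$ is invertible, a masked model realizes the same weights with
$r=m$.
\end{theorem}

\begin{proof}
Arrange the numbers $\Wten(i-j)_{uv}$ in a table with rows indexed by $(i,j)$ and columns by $(u,v)$. Its rows
span $S$ and its columns are the channels. Since row rank equals column rank, the channels span a space of
dimension $k$. Comparing the coefficient of $(\vct{x}_j)_v$ in $(\vct{y}_i)_u$ and in $(\hat{\vct{y}}_i)_u$
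shows that a model is exact if and only if
\begin{equation}\label{eq:exact}
T^{uv}=\sum_{h=1}^H V^{(h)}_{uv}\,\alpha^{(h)}\qquad\text{for all }u,v.
\end{equation}

\par\medskip\noindent\textbf{Part I (Necessity).}
By \eqref{eq:exact}, the span of the $H$ attention matrices contains every channel. Hence $H\ge k$.

\par\medskip\noindent\textbf{Part II (Sufficiency).}
Take $k$ independent channels as $\alpha^{(1)},\dots,\alpha^{(k)}$ and set any further heads to zero. Every
channel is a linear combination of those selected, and the coefficients are values satisfying
\eqref{eq:exact}. A selected channel $T$ is lower triangular, depends only on $i-j$, and vanishes beyond
column $r=n-\delta$. So $T_{ij}=\langle\phi(i),\psi(j)\rangle$ for all $i,j$, where
\[
\phi(i)=(T_{i1},\dots,T_{ir}),\qquad \psi(j)=(\mathbf 1_{j=1},\dots,\mathbf 1_{j=r}).
\]

\par\medskip\noindent\textbf{Part III (Fixed dimension).}
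If $\bar A$ is invertible, then for $i\ge j$ formula \eqref{eq:channel} is already an inner product in $\R^m$:
\[
T^{uv}_{ij}=\big\langle(\bar A^\top)^i\vct{c}_u,\ \bar A^{-j}\vct{b}_v\big\rangle. \qedhere
\]
\end{proof}

\subsection{Reading the Dimension Bounds}

The first two remarks match our head dimensions with the finer bounds recorded in \citep{ghodsi}. Those bounds
refer to an arbitrary basis $M_1,\dots,M_k$ of $S$ and its coefficients $g_h$, defined by
$\Wten(\tau)=\sum_h g_h(\tau)M_h$.

\begin{remark}[The rank-refined bound]
The refined head dimension in \citep[Theorem~4.4]{ghodsi} is $\max_h\rank A^{(h)}$, where
$A^{(h)}_{ij}=g_h(i-j)$. This equals our $n-\delta$ for every basis. Indeed, each $A^{(h)}$ vanishes outside
its lower-left corner of size $(n-\delta)\times(n-\delta)$. That corner is triangular with constant diagonal
$g_h(\delta)$, and $g_h(\delta)\ne0$ for some $h$.
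\end{remark}

\begin{remark}[Repeated eigenvalues]
Let $\bar A$ be invertible, with minimal polynomial of degree $\mu\le m$. Then $r=\mu$ suffices in a masked
model, again for every basis. Since $\bar A^{-1}$ is a polynomial in $\bar A$, we can write
$\bar A^{-j}=\sum_{t=0}^{\mu-1}\psi_t(j)\bar A^t$. Multiplying by $C\bar A^i$ on the left and $\bar B$ on the
right, and taking the coefficient of $M_h$, gives
\[
g_h(i-j)=\sum_{t=0}^{\mu-1}g_h(i+t)\,\psi_t(j),\qquad i\ge j.
\]
If $J_\ell$ is the size of the largest Jordan block of the $\ell$th distinct eigenvalue, then
$\mu=\sum_\ell J_\ell$. This never exceeds the count $\sum_\ell J_\ell(J_\ell+1)/2$ behind the $O(mJ^2)$ bound
in \citep[Appendix~A]{ghodsi}.
\end{remark}

\begin{remark}[Invertibility cannot be dropped]
That appendix suggests that singular transitions could be accommodated with more work. Within the masked model,
however, a head dimension independent of $n$ is impossible in general for a fixed number of heads. Take
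$m=p=d=1$, $\bar A=0$ and $\bar B=C=1$, so that $y_i=x_i$ and $k=1$. For an exact masked model, the matrix
\[
G_{ij}=\sum_{h=1}^H V^{(h)}\langle\phi^{(h)}(i),\psi^{(h)}(j)\rangle,\qquad 1\le i,j\le n,
\]
has ones on the diagonal and zeros below it. Therefore $n=\rank G\le Hr$.
\end{remark}

\subsection{The Single-Head Gap}

A companion result \citep[Theorem~4.2]{ghodsi} shows that one head can fail even when its weights depend on the
input. It is separate from Theorem~\ref{thm:main} and also has a brief proof.

\begin{theorem}[Interaction Rank Gap]
\leavevmode\\
Let $n\ge2$, and let $F$ be the SSM with $\bar B=C=I_2$ and $\bar A$ the counterclockwise rotation by
$90^\circ$. Let $f$ have outputs $\hat{\vct{y}}_i=\sum_j\alpha_{ij}(X)V\vct{x}_j$, where
$X=[\vct{x}_1,\dots,\vct{x}_n]$, $V\in\R^{2\times2}$, and the $\alpha_{ij}$ are arbitrary scalar functions. Then
\[
\sup_{\|X\|_F\le1}\|F(X)-f(X)\|_F\ge1 .
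\]
\end{theorem}

\begin{proof}
On $X=[e_1,0,\dots,0]$, the first two outputs of $F$ form $I_2$. Those of $f$ are multiples of $Ve_1$, so they
form a singular matrix $Z$. For a unit vector $z\in\ker Z$,
\[
\|F(X)-f(X)\|_F\ge\|I_2-Z\|_F\ge\|(I_2-Z)z\|_2=1. \qedhere
\]
\end{proof}

\section{Discussion: What Channel Selection Removes}

Necessity was already a short dimension count in \citep{ghodsi}, and it remains one here. The saving is in the
construction, and it is largest for the fixed-dimensional form (Table~\ref{tab:compare}). The proof of
Theorem~\ref{thm:main} uses nothing beyond bases and the equality of row and column rank.

\begin{table}[ht]
\centering
\caption{The steps of the two constructions.}
\label{tab:compare}
\vspace{0.1in}
\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.44\textwidth}p{0.29\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{Ghodsi \citep{ghodsi}} & \textbf{Channel selection}\\
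\midrule
Attention weights & Expand the lags in a basis, assemble Toeplitz matrices, and verify the resulting kernel
& Keep $k$ independent channels\\[3pt]
Unmasked features & One construction for $r=n$, then a rank factorization for the refined bound
& One formula for both\\[3pt]
Fixed dimension & Complex Jordan form, dual functionals, binomial expansion of each mode, and conversion to real features
& $\bar A^{i-j}=\bar A^i\bar A^{-j}$\\
\bottomrule
\end{tabular}
\end{table}

For example, let $n\ge2$ and $\bar B=C=I_2$, and let $\bar A$ be the rotation by $\theta\notin\pi\mathbb Z$. For
$i\ge j$ the channels are
\[
T^{11}_{ij}=T^{22}_{ij}=\cos((i-j)\theta),\qquad T^{21}_{ij}=-T^{12}_{ij}=\sin((i-j)\theta).
\]
Selecting $T^{11}$ and $T^{21}$ gives two heads, and \eqref{eq:exact} gives their values, $I_2$ and
$\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.

\section{Conclusion}

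The number of heads needed to represent a linear SSM is the number of its linearly independent channels, and
those channels can themselves be the attention matrices. This choice proves the Head-Count Theorem and its
fixed-dimensional form in one argument.

\end{document}
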